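# A SHORT PROOF OF THE ⊛-KERNEL THEOREM FOR QUASIDIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the quasidifferentials of a function at a point of $\mathbf R^n$ have a ⊛-equivalent bounded subfamily. A theorem of Z.Q. Xia then expresses the directional derivative as a difference of two minima of convex functions, the ⊛-operations, over compact convex sets. We prove it by identifying each ⊛-operation, for a fixed direction, with the lower boundary of one compact convex set in $\mathbf R^{n+1}$. The proof does not presuppose the "smallest" generating sets of the original construction, which need not exist. When they exist they can be used, after a closure which is shown to be necessary for compactness.

**Key words:** Quasidifferentiable function, ⊛-kernel, support function, convex hull, exhauster.

## 1. INTRODUCTION

Write $\sigma_C(d)=\sup_{v\in C}\langle v,d\rangle$. A function $f$ on an open set $S\subset\mathbf R^n$ is quasidifferentiable at $x$, [3], if it is directionally differentiable there and

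$$f'(x;d)=\sigma_A(d)+\min_{w\in B}\langle w,d\rangle ,\qquad \forall\, d\in\mathbf R^n, \tag{1.1}$$

for some nonempty compact convex sets $A$, $B$. Each such pair $[A,B]$ is a quasidifferential, and there are many of them. For a convex function they are all the pairs $[\partial f(x)-B,\,B]$. In that case every sum $A+B$ contains $\partial f(x)$ and every difference $B-B$ contains $0$, so the pair $[\partial f(x),\{0\}]$ can be recovered from the sums and differences.

What do these sums and differences give for a nonconvex function? Under a boundedness assumption, Xia [7, Th. 3.5] built from them two compact convex sets, the ⊛-kernel, and represented $f'(x;d)$ as a difference of two convex minimization problems over these sets. Kernels were studied further in [8], [9], [10], and for the plane in [5]. Representations by infima of support functions are now treated under the name of exhausters, [1], [2]. We know of no shorter proof of the theorem than that of [7], and our comparison is with that proof.

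The argument in [7] uses a Lipschitz estimate and a diagonal selection to obtain compactness. Convexity and the values of the minima come from separate calculations with sets of sequences. The purpose of this paper is to obtain all three facts at once. For fixed $d$, place each set $C=A+B$ (or $C=B-B$) in $\mathbf R^{n+1}$ at height $\sigma_C(d)$ and take the closure of the union. Keep the part lying above the generating set of the kernel and form its convex hull. The kernel is the projection of this hull, the ⊛-operation is its lower boundary, and the required minimum is its least height.

Section 2 recalls the definitions of [7], and Section 3 contains the whole proof. Besides the Bolzano–Weierstrass theorem, it uses two textbook facts in $\mathbf R^n$: the convex hull of a compact set is compact, and disjoint nonempty compact convex sets can be strictly separated, [6, Th. 17.2, Cor. 11.4.2]. Obtaining a convex function as the lower boundary of a convex set is a standard device, [6, Th. 5.3]. Section 4, which the proof does not use, examines the word "smallest" in the original construction.

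## 2. SUBDERIVATIVE, SUPERDERIVATIVE AND THE ⊛-OPERATION

Everything in this section is due to [7]; only the notation is shortened. The directional subderivative and superderivative are

$$\underline f'(x;d)=\inf_{[A,B]}\sigma_{A+B}(d),\qquad \overline f'(x;d)=\inf_{[A,B]}\sigma_{B-B}(d),$$

where $[A,B]$ runs over all quasidifferentials at $x$. By (1.1), $\sigma_{A+B}=f'(x;\cdot)+\sigma_{B-B}$, and clearly $\sigma_{B-B}\ge0$. Hence both infima are finite, and

$$f'(x;d)=\underline f'(x;d)-\overline f'(x;d),\qquad \overline f'(x;d)\ge0 . \tag{2.1}$$

A family $\hat{\mathcal D}$ of quasidifferentials at $x$ is a *⊛-equivalent bounded subfamily* if all its sets $A$, $B$ lie in one ball $B_M(0)$ and both infima are unchanged when restricted to $\hat{\mathcal D}$. Fix such a family. In [7] it is taken to be the family $\mathcal D_M$ of all quasidifferentials in the ball, but any choice will do here.

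The two halves of the kernel are treated together. Let $(\mathcal C,g)$ denote either of

$$\big(\{A+B\mid[A,B]\in\hat{\mathcal D}\},\ \underline f'(x;\cdot)\big),\qquad \big(\{B-B\mid[A,B]\in\hat{\mathcal D}\},\ \overline f'(x;\cdot)\big).$$

In both cases $\mathcal C$ consists of nonempty compact convex subsets of $B_{2M}(0)$, and

$$g(d)=\inf_{C\in\mathcal C}\sigma_C(d). \tag{2.2}$$

When the two cases must be distinguished, objects are underlined in the first and overlined in the second.

**DEFINITION 2.1** [7, (3.1), (3.2)] *A sequence $(v_j,C_j)$ with $C_j\in\mathcal C$ is admissible for $u$ if $v_j\to u$ and there are vectors $b_j\to b$ in $\mathbf R^n$ such that*

$$v_j\in\operatorname*{Arg\,max}_{v\in C_j}\langle v,b_j\rangle,\qquad \langle u,b\rangle=g(b).$$

*The set of points having an admissible sequence is denoted by $U'$. A subset $E\subset U'$ is equivalent if it meets the hyperplane $\{u\mid\langle u,b\rangle=g(b)\}$ for every unit vector $b$. It is smallest if, in addition, $\operatorname{co}E\subset\operatorname{co}E'$ for every equivalent subset $E'$.*

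**DEFINITION 2.2** [7, (3.3), (3.4)] *For an equivalent subset $E$, the ⊛-operation on $U=\operatorname{co}E$ is*

$$\langle u\circledast d\rangle=\inf\ \liminf_{j\to\infty}\ \max\Big\{\langle v,d\rangle\ \Big|\ v\in\sum_i\lambda_iC_{ij}\Big\}. \tag{2.3}$$

*The infimum is over all finite convex combinations $u=\sum_i\lambda_iu_i$ with $u_i\in E$, and all sequences $(v_{ij},C_{ij})_{j\ge1}$ admissible for the $u_i$.*

The maximum in (2.3) equals $\sum_i\lambda_i\sigma_{C_{ij}}(d)$.

## 3. THE ⊛-KERNEL AS A PROJECTION

Fix $d\in\mathbf R^n$ and put

$$T=\operatorname{cl}\{(v,\sigma_C(d))\mid C\in\mathcal C,\ v\in C\},\qquad T_E=T\cap(E\times\mathbf R).$$

The set $T\subset\mathbf R^{n+1}$ is closed and bounded, hence compact. We call the last coordinate of a point its height.

**LEMMA 3.1** *The set $U'$ is the projection of $T$ on $\mathbf R^n$. In particular, it is compact and contains every $C\in\mathcal C$. For every equivalent subset $E$,*

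$$\langle u\circledast d\rangle=\inf\{t\mid(u,t)\in\operatorname{co}T_E\},\qquad\forall\,u\in\operatorname{co}E. \tag{3.1}$$

PROOF Every sequence with $v_j\in C_j\in\mathcal C$ and $v_j\to u$ is admissible for $u$, as one sees by taking $b_j=b=0$. Thus $(u,t)\in T$ exactly when $u$ has an admissible sequence with $\sigma_{C_j}(d)\to t$. The numbers $\sigma_C(d)$ are bounded, so every admissible sequence has a subsequence of this kind. This proves the first assertion.

Consider a convex combination and admissible sequences in (2.3). Pass to a subsequence of the indices $j$ along which the lower limit is a limit and each of the finitely many sequences $\sigma_{C_{ij}}(d)$ converges, say to $t_i$. Then $(u_i,t_i)\in T_E$, and the lower limit is $\sum_i\lambda_it_i$. Conversely, any points $(u_i,t_i)\in T_E$ with $\sum_i\lambda_iu_i=u$ have admissible sequences giving the value $\sum_i\lambda_it_i$. So the infima in (2.3) and (3.1) are taken over the same set of numbers. □

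**LEMMA 3.2** *Every $C\in\mathcal C$ is an equivalent subset, and it meets every compact convex equivalent subset.*

PROOF For each unit vector $b$,

$$\min_{v\in C}\langle v,b\rangle\le g(b)\le\max_{v\in C}\langle v,b\rangle .$$

The right inequality follows from (2.2). The left one follows from (2.1): for $C=A+B$ the minimum is at most $f'(x;b)\le\underline f'(x;b)$ by (1.1), and for $C=B-B$ it is at most $0\le\overline f'(x;b)$. Being convex, $C$ meets the hyperplane $\langle\cdot,b\rangle=g(b)$.

If a nonempty compact convex set $E$ misses $C$, strict separation gives a unit vector $b$ with $\sigma_E(b)<\min_{v\in C}\langle v,b\rangle\le g(b)$. Then $E$ is not equivalent. □

A related result, not needed here, is that all the sums $A+B$ have a common point, [4]. The two lemmas give [7, Th. 3.5], with some freedom in the choice of the sets.

**THEOREM 3.3** *Let $f$ be quasidifferentiable on an open set $S\subset\mathbf R^n$, and let a ⊛-equivalent bounded subfamily be given at $x\in S$. Then there are nonempty compact convex sets $\underline U(x)=\operatorname{co}\underline E$ and $\overline U(x)=\operatorname{co}\overline E$, generated by equivalent subsets, with the following property. For every $d\in\mathbf R^n$, the respective functions $\langle\cdot\circledast d\rangle$ are finite and convex on these sets, their minima are $\underline f'(x;d)$ and $\overline f'(x;d)$, and*

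$$f'(x;d)=\min_{u\in\underline U(x)}\langle u\circledast d\rangle-\min_{u\in\overline U(x)}\langle u\circledast d\rangle . \tag{3.2}$$

*Each of $\underline E$, $\overline E$ may be chosen in any of the following ways:*

*(a) the whole set $U'$;*

*(b) any compact convex equivalent subset;*

*(c) the closure of a smallest equivalent subset, or a smallest one among the closed equivalent subsets, whenever such a set exists.*

PROOF By the lemmas, choices (a) and (b) are always available, and they give a compact equivalent subset $E$ meeting every $C\in\mathcal C$. A set in (c) has the same properties: it lies in every $C$, because $C$ is itself a closed convex equivalent subset.

Hence $U=\operatorname{co}E$ and $\operatorname{co}T_E$ are nonempty, compact and convex, and the first is the projection of the second. By (3.1), $\langle\cdot\circledast d\rangle$ is the lower boundary of $\operatorname{co}T_E$. It is therefore finite and convex on $U$. Its minimum is attained and equals the least height in $\operatorname{co}T_E$, which is the least height in $T_E$.

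By (2.2), all heights in $T$ are at least $g(d)$. Since $E$ meets every $C\in\mathcal C$, each number $\sigma_C(d)$ occurs as a height in $T_E$. So the least height is $\inf_C\sigma_C(d)=g(d)$. Applying this to both choices of $(\mathcal C,g)$ and using (2.1) gives (3.2). □

## 4. FURTHER RESULTS AND EXAMPLES

In [7] the generating set is taken to be a smallest equivalent subset, with no closure, and its existence is taken for granted. The next proposition shows that the convexity assertion and formula (3.2) hold for that literal choice too.

**PROPOSITION 4.1** *Under the assumptions of Theorem 3.3, let $E$ be a smallest equivalent subset. Then $\langle u\circledast d\rangle=g(d)$ for all $u\in\operatorname{co}E$ and $d\in\mathbf R^n$. Moreover, $\operatorname{cl}\operatorname{co}E=\bigcap_{C\in\mathcal C}C$, and $g$ is the support function of this set.*

PROOF By Lemma 3.2, $E\subset K:=\bigcap_{C\in\mathcal C}C$. So for $u\in E$ all the points $(u,\sigma_C(d))$ lie in $T$, and therefore so does $(u,g(d))$. No height in $T$ is lower, and (3.1) gives the first assertion. The others follow from $g\le\sigma_E\le\sigma_K\le g$. □

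Compactness of $\operatorname{co}E$, and even the existence of $E$, can fail for the literal choice. Thus neither qualification in Theorem 3.3(c) can be removed.

**EXAMPLES 4.2** Let $K\subset B_2(0)\subset\mathbf R^2$ be a compact convex set containing $\pm2e_1$, and take $f=\sigma_K$, $x=0$, $M=2$. The quasidifferentials are the pairs $[K-B,B]$, so $\underline f'(0;\cdot)=\sigma_K$ and $\overline f'(0;\cdot)=0$. The two inequalities $\|\pm2e_1-w\|\le2$ force $w=0$. Hence $\mathcal D_2=\{[K,\{0\}]\}$, and this subfamily is ⊛-equivalent. We have $\underline U'=K$, and a subset of $K$ is equivalent exactly when it meets every supporting line of $K$.

1. *The hull of a smallest subset need not be closed.* Let $K=\operatorname{co}(B_1(0)\cup\{\pm2e_1\})$. Its boundary consists of two circular arcs and four segments. Let $E$ consist of $\pm2e_1$ and the two arcs without their endpoints. Each point of $E$ is the only point of $K$ on some supporting line, and every supporting line meets $E$. So $E$ is smallest. The endpoints of the arcs are extreme points of $K$ outside $E$. They belong to $\operatorname{cl}E$ but not to $\operatorname{co}E$.

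2. *A smallest subset need not exist.* Let $K=B_1(0)+[-e_1,e_1]$, and let $F$ be its upper side. For each $p\in F$ the set $(K\setminus F)\cup\{p\}$ is convex and equivalent. A smallest subset would lie in all these sets, and so would miss the supporting line through $F$.

**REMARK 1** If $f$ is convex, then $\partial f(x)$ and $\{0\}$ lie in all members of the respective families $\mathcal C$ and have the respective functions $g$ as support functions. Every equivalent subset $E$ satisfies $\sigma_E\ge g$, so these two sets are smallest among the closed equivalent subsets. Choice (c) therefore gives the expected kernel $[\partial f(x),\{0\}]$.

**REMARK 2** Choice (b) can always be made minimal with respect to inclusion. Indeed, by compactness the intersection of a chain of compact convex equivalent subsets still meets each required hyperplane, and Zorn's lemma applies.

**REMARK 3** Lemma 3.1 uses the direction $b=0$, which [7, (3.1), (3.2)] allows. If Definition 2.1 is restricted to unit vectors $b_j$, $b$, Theorem 3.3 remains true with choice (a). To see this, let $T$ be the set of limits of $(v_j,\sigma_{C_j}(d))$ along the sequences that are now admissible. It is the image under $(v,b,t)\mapsto(v,t)$ of

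$$\operatorname{cl}\Big\{(v,b,\sigma_C(d))\ \Big|\ C\in\mathcal C,\ \|b\|=1,\ v\in\operatorname*{Arg\,max}_{C}\langle\cdot,b\rangle\Big\}\ \cap\ \{(v,b,t)\mid\langle v,b\rangle=g(b)\}.$$

This set is compact, because $g$, an infimum of $2M$-Lipschitz functions, is continuous. As in Lemma 3.1, $U'$ is the projection of $T$ and (3.1) holds.

Given a unit vector $b$, choose $C_j$ with $\sigma_{C_j}(b)\to g(b)$ and maximizers $v_j\in C_j$ of $\langle\cdot,b\rangle$. Along a subsequence $v_j\to u$ with $\langle u,b\rangle=g(b)$, and this subsequence is admissible. So $U'$ is equivalent. Taking $b$ with $d=\|d\|b$ shows that the least height in $T$ is $g(d)$, and the proof ends as before.
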